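\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}

\title{\boldmath Brownian Gaussian Unitary Ensemble: an elementary route to the gap, the low energy spectrum and the $k$-design time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tang's theorem on the formation of unitary $k$-designs by the Brownian Gaussian Unitary Ensemble (BGUE) in dimension $N\geq2$. It uses no Young diagrams, characters or Weingarten functions. Unitarity reduces the $k$-replica generator to a sum of swaps acting on traceless tensors, and two one-line inequalities show that its gap is $1$ for all $k$ and $N$. For $N\geq k+2$, the same reduction gives the degeneracies up to the second excited states and the long-time frame potential, whose remainder term we correct. We prove Tang's design time for all $k$ and $N$, without neglecting any excited states. For $k<N$ we obtain the stronger bound $2k\frac{N-1}{N-k}e^{-t}$ on the diamond distance to the Haar average.
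\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Tang~\cite{Tang} found the low energy spectrum of the replicated BGUE dynamics, and from it the frame potential and a time, linear in $k\log N$, at which a $k$-design is formed. That derivation applies the generator to trial states and cancels diagrams case by case. It does not show that all low-lying states have been found, and it drops the higher ones when estimating the time. The standard way to complete it is to decompose the replica space into irreducible representations of $SU(N)$ and compare Casimir eigenvalues~\cite{Onorati,GSS}. Our aim is a complete proof that needs neither the cancellations nor this decomposition.

\paragraph{Model Considered}
Let $H(t)$ be a centered Gaussian Hermitian $N\times N$ matrix with
\begin{equation}
\E[H_{ab}(t)H_{cd}(t')]=N^{-1}\delta_{ad}\delta_{bc}\,\delta(t-t'),
\label{eq:model}
\end{equation}
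and let $U_t$ be the time-ordered exponential of $iH$. We identify the space of $2k$ contours with the space $M_k$ of operators on $(\mathbb{C}^N)^{\otimes k}$. Row indices are forward contours and column indices are backward contours. The inner product is the Hilbert--Schmidt one, and a star denotes the adjoint of a map between such spaces. Set
\begin{equation}
\mU_k(t)Y=\E\big[U_t^{\otimes k}YU_t^{\dagger\otimes k}\big]=e^{t\mL_k}Y,\qquad
\Pi_kY=\int_{\text{Haar}}dU\;U^{\otimes k}YU^{\dagger\otimes k}.
\end{equation}
An \emph{energy} is an eigenvalue of $-\mL_k$. The ensemble is an $\varepsilon$-approximate $k$-design when
$\delta_k(t)\equiv\lVert\mU_k(t)-\Pi_k\rVert_\diamond<\varepsilon$.
The frame potential is $F^{(k)}(t)=\E|\tr(U_tV_t^\dagger)|^{2k}$, where $V_t$ is an independent copy of $U_t$.

\paragraph{Summary of Results}
We prove the following statement.

\medskip\noindent\textbf{Theorem.} Let $N\geq2$, $k\geq1$ and $t\geq0$.
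\begin{itemize}
\item[1.]\textit{Gap.} The zero-energy space is the range of $\Pi_k$ and is spanned by the permutation operators. The lowest other energy is $1$.

\item[2.]\textit{Spectrum and frame potential.} Let $N\geq k+2$. Counted with multiplicity, the energies are those of table~\ref{table:spectrum} and, if $k\geq3$, further ones that are at least $3-6/N$. Consequently
\begin{equation}
\begin{aligned}
F^{(k)}(t)={}&k!+k\,k!\,(N^2-1)e^{-2t}
+\frac{k!\,k(k-1)}{16}\,e^{-4t}\Big[N^2(N+1)(N-3)e^{4t/N}\\
&+2(N^2-1)(N^2-4)+N^2(N-1)(N+3)e^{-4t/N}\Big]+\eta(t),
\end{aligned}
\label{eq:frame}
\end{equation}
where $0\leq\eta(t)\leq N^{2k}e^{-(6-12/N)t}$, and $\eta=0$ for $k\leq2$.

\item[3.]\textit{Infinite $N$ limit.} For fixed $k$ and $\tau$, we have $F^{(k)}(\log N+\tau)\to k!\,L_k(-e^{-2\tau})$ as $N\to\infty$, where $L_k$ is the Laguerre polynomial.

\item[4.]\textit{Design time.} We have
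\begin{align}
\delta_k(t)&\leq\binom{N^2+k-1}{k}^{1/2}e^{-t}\leq N^ke^{-t}&&\text{for all }k,\label{eq:all k}\\
\delta_k(t)&\leq2k\,\frac{N-1}{N-k}\,e^{-t}&&\text{for }k<N.\label{eq:small k}
\end{align}
In particular, for all $k$ and $0<\varepsilon<1$, BGUE is an $\varepsilon$-approximate $k$-design whenever
\begin{equation}
t\geq\tfrac12\left[\log\varepsilon^{-2}+k\log N+\log(N^2-1)+\log k!+\log k\right].
\label{eq:time}
\end{equation}
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c}
\hline
Energy & Degeneracy\\
\hline
$0$ & $k!$\\
$1$ & $k\,k!\,(N^2-1)$\\
$2-2/N$ & $\frac14k!\,k(k-1)\times\frac14N^2(N+1)(N-3)$\\
$2$ & $\frac14k!\,k(k-1)\times\frac12(N^2-1)(N^2-4)$\\
$2+2/N$ & $\frac14k!\,k(k-1)\times\frac14N^2(N-1)(N+3)$\\
\hline
\end{tabular}
\caption{Ground, first excited and second excited states for $N\geq k+2$.}
\label{table:spectrum}
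\end{table}

Parts 1--3 are proved in section~\ref{section:spectrum} and part 4 in section~\ref{section:design}. Appendix~\ref{section:appendix} recovers the exact two-replica evolution for $N\geq3$ and shows that the coefficient in~(\ref{eq:small k}) is optimal as $N\to\infty$.

Two details differ from~\cite{Tang}. The remainder in~(\ref{eq:frame}) is written there as $O(e^{-6t})$, which fails at fixed $N$ (see section~\ref{section:frame}). Also, the frame potential inequality used there leads to~(\ref{eq:time}) with $2k\log N$ in place of $k\log N$. That weaker version follows at once from~(\ref{eq:all k}). We prove~(\ref{eq:time}) as it is printed in~\cite{Tang}.

\paragraph{Relation to Earlier Work}
Part 1 and the bound $N^ke^{-t}$ already follow from Onorati et al.~\cite[Lemmas 3 and 19]{Onorati}, who find a $k$-independent Casimir gap using Young diagrams. Guo, Sasieta and Swingle~\cite{GSS} solve BGUE through $SU(N)$ representations. Heat kernel estimates on the group give design times independent of $k$~\cite{Meliot,Bardet}, which are better than~(\ref{eq:time}) for very large $k$.

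The closest work in method is that of Dahlqvist~\cite{Dahlqvist}, which builds on L\'evy~\cite{Levy}. It contains the generator~(\ref{eq:split}) and the identity~(\ref{eq:intertwine}), and uses them to recover Haar integrals without representation theory. A diagrammatic form of the same identity appears in~\cite{LiYu}. The trial states below are Tang's, and the decomposition into traceless tensors is classical~\cite{Koike,Benkart}; see also~\cite{Goncharov}. We prove all that we use of these facts. What we add is the elementary argument for the exact gap, a direct count of the degeneracies, and the induction leading to~(\ref{eq:small k}), a bound for which we know no earlier source. The induction is a quantum-jump expansion modeled on the death process of lines of descent in population genetics~\cite{EG}.

\section{Low energy spectrum: reduction to traceless tensors}
\label{section:spectrum}

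On $k$ replicas the Hamiltonian is $\sum_{a,b}H_{ab}G_{ab}$, where $G_{ab}=\sum_{i=1}^k(|a\rangle\langle b|)_i$. Expanding one time step to second order with~(\ref{eq:model}), that is, by It\^o's formula,
\begin{equation}
\mL_kY=-\frac1{2N}\sum_{a,b}[G_{ab},[G_{ba},Y]].
\label{eq:double}
\end{equation}
Since $G_{ab}^\dagger=G_{ba}$, the map $\mL_k$ is Hermitian and $-\langle Y,\mL_kY\rangle=\frac1{2N}\sum_{a,b}\lVert[G_{ab},Y]\rVert_2^2$. Its kernel consists of the operators that commute with all $G_{ab}$, or equivalently with all $U^{\otimes k}$. The orthogonal projector onto these operators is $\Pi_k$.

Let $C_{ij}:M_k\to M_{k-1}$ contract forward index $i$ with backward index $j$, and let $X_{ij}$ swap replicas $i$ and $j$. Opening the commutators in~(\ref{eq:double}) gives
\begin{equation}
\mL_k=\mJ_k-\mK_k,\qquad
\mJ_k=\frac1N\sum_{i,j}C_{ij}^*C_{ij},\qquad
\mK_kY=\tfrac12(R_kY+YR_k),
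\label{eq:split}
\end{equation}
where
\begin{equation}
R_k=\frac1N\sum_{a,b}G_{ab}G_{ab}^\dagger=k+\frac2N\sum_{i<j}X_{ij}.
\label{eq:R}
\end{equation}

\subsection{Ground states and the gap}
\label{section:gap}

\paragraph{Reduction.}
Let $W_p=\bigcap_{i,j}\ker C_{ij}\subset M_p$ be the space of traceless tensors, with $W_0=M_0=\mathbb{C}$. It is preserved by left and right multiplication by permutations, and $\mJ_p$ vanishes on it. So $\mL_p$ preserves $W_p$ and equals $-\mK_p$ there.

A \emph{pattern} $D$ of level $p$ is a set of $k-p$ disjoint links, each joining a forward contour to a backward one. Let $I_D:M_p\to M_k$ be the injective map that puts a Kronecker delta on every link and its argument on the remaining contours, in order. Because $UU^\dagger=1$, a link is unchanged by the evolution. Hence
\begin{equation}
U^{\otimes k}(I_D\alpha)U^{\dagger\otimes k}=I_D\big(U^{\otimes p}\alpha\,U^{\dagger\otimes p}\big),
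\qquad\text{and so}\qquad\mL_kI_D=I_D\mL_p.
\label{eq:intertwine}
\end{equation}
The orthogonal complement of $W_k$ is $\sum_{i,j}C_{ij}^*M_{k-1}$, and $C_{ij}^*$ inserts one link. Induction on $k$ therefore gives
\begin{equation}
M_k=\sum_{p=0}^k\ \sum_{D\text{ of level }p}I_DW_p.
\label{eq:span}
\end{equation}
We call the inner sum \emph{level $p$}. Level $0$ is the span of the permutation operators and has zero energy. Every energy in a level $p\geq1$ is an eigenvalue of $\mK_p$, so it is the mean of two eigenvalues of $R_p$.

\paragraph{Two inequalities.}
Each expression in~(\ref{eq:R}) gives a lower bound. In the second we use $X_{ij}\geq-1$. In the first we keep only the terms $a=b$, and use $G_{aa}^2\geq G_{aa}$, which holds because $G_{aa}$ has integer eigenvalues. Thus
\begin{equation}
R_p\geq r_p\equiv p-\frac{p(p-1)}N=1+\frac{(p-1)(N-p)}N,
\qquad
R_p\geq\frac1N\sum_aG_{aa}=\frac pN.
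\label{eq:two}
\end{equation}
The left bound is at least $1$ for $1\leq p\leq N$, and the right bound is at least $1$ for $p\geq N$. So all levels $p\geq1$ have energy at least $1$. Level $1$ has energy exactly $1$, since $R_1=1$ and $\dim W_1=N^2-1>0$. This proves part 1.

\subsection{Counting the states}
\label{section:count}

The number of patterns of level $p$ is $n_p=\binom kp^2(k-p)!$. We claim that different levels are orthogonal, and that level $p$ is a direct sum of $n_p$ copies of $W_p$ when $N\geq k+p$.

\paragraph{Overlaps.}
Let $D,D'$ have levels $p\leq p'$, and let $\alpha\in W_{p'}$. In $I_D^*I_{D'}\alpha$ the links join into closed loops and open lines. The lines end on the $2p'$ indices of $\alpha$ and the $2p$ output indices. A line with both ends on $\alpha$ has an odd number of links, so it contracts a forward index with a backward one and gives zero. Such a line must exist if $p<p'$, which proves orthogonality. If $p=p'$ and there is no such line, the result is $N^{\#\text{loops}}\sigma\alpha\pi^{-1}$, with $\sigma,\pi\in\mathbb{S}^p$ determined by $D,D'$. On $W_p^{\oplus n_p}$, the Gram operator $(I_D^*I_{D'})_{D,D'}$ is therefore the action of an $n_p\times n_p$ matrix $\Gamma$ with entries in the group algebra of $\mathbb{S}^p\times\mathbb{S}^p$.

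\paragraph{Independence.}
We need $\Gamma$ to be invertible, and this can be tested on the permutations of one tensor. Take $\alpha_0=|1,\dots,p\rangle\langle p+1,\dots,2p|\in W_p$. Given $(D,\sigma,\pi)$, label the unlinked contours as in $\sigma\alpha_0\pi^{-1}$. Give both ends of the $m$th link the label $2p+m$, which is at most $k+p\leq N$. Equal labels now occur only along the links of $D$. The matrix entry with these labels is thus $1$ in $I_D(\sigma\alpha_0\pi^{-1})$ and $0$ for every other triple of level $p$.

So the vectors $I_D(\sigma\alpha_0\pi^{-1})$ are linearly independent, and $\Gamma$ is injective on $n_p$ copies of $\operatorname{span}\{\sigma\alpha_0\pi^{-1}\}$. This span is a copy of the group algebra acting on itself. Hence $\Gamma$ is invertible as a matrix over the group algebra, and so it is invertible on $W_p^{\oplus n_p}$. The claim follows.

\subsection{First and second excited states}
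\label{section:frame}

Let $N\geq k+2$. The values $n_0=k!$ and $n_1=k\,k!$ give the first two rows of table~\ref{table:spectrum}.

For $k\geq2$, split $M_2$ into four sectors by $X_{12}\alpha=s\alpha$ and $\alpha X_{12}=s'\alpha$, with $s,s'=\pm1$. A sector has dimension $\frac14N^2(N+s)(N+s')$, and $\mK_2=2+(s+s')/N$ on it. We find its traceless part by subtracting the two lower levels of $M_2$. Level $0$ is spanned by $1\pm X_{12}$, and contributes one dimension when $s=s'$. Level $1$ consists of four copies of $W_1$, which the left and right swaps permute freely. It contributes $N^2-1$ dimensions to each sector. What remains is
\begin{equation}
\dim W_2^{s,s'}=\tfrac14N^2(N+s)(N+s')-(N^2-1)-\delta_{ss'}.
\end{equation}
Multiplying by $n_2=\frac14k!\,k(k-1)$ gives the last three rows of the table.

All remaining states lie in levels $3\leq p\leq k\leq N-2$, where $r_p\geq r_3=3-6/N$. There are at most $N^{2k}$ of them. Since
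\begin{equation}
F^{(k)}(t)=\tr\big[\mU_k(t)\,\mU_k(t)^*\big]=\tr e^{2t\mL_k},
\end{equation}
part 2 follows. We add two comments.
\begin{itemize}
\item[1.]\textit{The remainder.} For $k\geq3$ and $N\geq6$, the traceless tensor $|1\wedge2\wedge3\rangle\langle4\wedge5\wedge6|$ gives states of energy exactly $3-6/N$. The exponent in our bound on $\eta(t)$ is then exact.
\item[2.]\textit{Small $N$.} For $k\leq2$, each Taylor coefficient in $t$ on either side of~(\ref{eq:frame}) is a Laurent polynomial in $N$. The formula therefore extends to all $N\geq2$ in this case.
\end{itemize}

\subsection{All levels in the infinite $N$ limit}
\label{section:infinite}

Fix $k$ and let $N\geq2k$. The space $W_p$ is cut out by $p^2N^{2p-2}$ linear conditions, so level $p$ has dimension $n_pN^{2p}(1+O(N^{-2}))$. By~(\ref{eq:R}), its energies lie within $p(p-1)/N$ of $p$. At $t=\log N+\tau$ we have $t/N\to0$, and so
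\begin{equation}
F^{(k)}(t)\longrightarrow\sum_{p=0}^kn_pe^{-2p\tau}
=k!\sum_{p=0}^k\binom kp\frac{e^{-2p\tau}}{p!}=k!\,L_k(-e^{-2\tau}).
\end{equation}
This is part 3.

\section{Approaching $k$-design: direct bounds on the diamond norm}
\label{section:design}

Write $\Delta_k(t)=\mU_k(t)-\Pi_k$. The diamond norm of a Hermiticity-preserving map is the largest trace norm of its output over states of the system and an arbitrary reference, and it is attained on a pure state~\cite[section 3.3]{Watrous}. Below, all maps act as the identity on the reference.

\subsection{Arbitrarily many replicas}

Let $\psi$ be a unit vector. The components of $U^{\otimes k}\psi$ are homogeneous polynomials of degree $k$ in the $N^2$ entries of $U$. As $U$ varies, these vectors stay in a subspace of dimension at most $d=\binom{N^2+k-1}k\leq N^{2k}$. The operator $\Delta_k(t)(|\psi\rangle\langle\psi|)$ thus has rank at most $d$. By part 1 its Hilbert--Schmidt norm is at most $e^{-t}$, so its trace norm is at most $\sqrt d\,e^{-t}$. This proves~(\ref{eq:all k}).

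\subsection{Fewer than $N$ replicas}

We read~(\ref{eq:split}) as a jump process with rate operator $R_k$, in which each jump removes one replica.

\paragraph{One jump.}
We claim that, for $\rho\geq0$ and with $\delta_0=0$,
\begin{equation}
\lVert\Delta_k(t)\mJ_k\rho\rVert_1\leq\delta_{k-1}(t)\,\tr(R_k\rho).
\label{eq:jump}
\end{equation}
Collect all contractions into one map, using an extra register $\mathbb{C}^k$ that we count as part of the reference:
\begin{equation}
TY=\sum_{i,j}C_{ij}Y\otimes|i\rangle\langle j|=\sum_{a=1}^NA_aYA_a^\dagger,\qquad
A_a=\sum_{i=1}^k\langle a|_i\otimes|i\rangle.
\end{equation}
Then $\mJ_k=N^{-1}T^*T$. By~(\ref{eq:intertwine}), we have $\Delta_k(t)T^*=T^*\Delta_{k-1}(t)$, and the operator $Q=N^{-1}T(1)=N^{-1}\sum_aA_aA_a^\dagger$ commutes with every $U^{\otimes(k-1)}$. Define
\begin{equation}
\omega=Q^{1/2}(T\rho)Q^{1/2},\qquad
\Lambda Z=N^{-1}T^*\big(Q^{-1/2}ZQ^{-1/2}\big).
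\end{equation}
The inverse is taken on the support of $Q$, which contains the range of each $A_a$. These commutation properties give
\begin{equation}
\Delta_k(t)\mJ_k\rho=N^{-1}T^*\Delta_{k-1}(t)T\rho=\Lambda\Delta_{k-1}(t)\omega.
\end{equation}
The map $\Lambda$ is completely positive and $\Lambda^*(1)=Q^{-1/2}QQ^{-1/2}\leq1$, so it does not increase the trace norm. Also $\omega\geq0$ and $\tr\omega=\tr(\mJ_k\rho)=\tr(R_k\rho)$. This proves~(\ref{eq:jump}).

\paragraph{Induction on $k$.}
For a state $\rho$, put $\rho_s=e^{-sR_k/2}\rho\,e^{-sR_k/2}$. The $s$-derivative of $\Delta_k(t-s)\rho_s$ is $-\Delta_k(t-s)\mJ_k\rho_s$. Integrating from $0$ to $t$, and using~(\ref{eq:jump}) and $\delta_k(0)\leq2$, we get
\begin{equation}
\lVert\Delta_k(t)\rho\rVert_1\leq2\tr\big(e^{-tR_k}\rho\big)
+\int_0^tds\;\delta_{k-1}(t-s)\,\tr\big(R_ke^{-sR_k}\rho\big).
\label{eq:renewal}
\end{equation}
For $k=1$ this says $\delta_1(t)\leq c_1e^{-t}$ with $c_1=2$. Now let $2\leq k<N$, and suppose that $\delta_{k-1}(t)\leq c_{k-1}e^{-t}$ with $c_{k-1}\geq2$. The right side of~(\ref{eq:renewal}) is at most an average, over the eigenvalues $r\geq r_k>1$ of $R_k$, of
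\begin{equation}
2e^{-rt}+c_{k-1}\frac r{r-1}\big(e^{-t}-e^{-rt}\big)\ \leq\ c_{k-1}\frac{r_k}{r_k-1}\,e^{-t}.
\end{equation}
So $\delta_k(t)\leq c_ke^{-t}$, where $c_k$ is the telescoping product
\begin{equation}
c_k=2\prod_{p=2}^k\frac{r_p}{r_p-1}=2\prod_{p=2}^k\frac{p\,(N-p+1)}{(p-1)(N-p)}=2k\,\frac{N-1}{N-k}.
\end{equation}
This proves~(\ref{eq:small k}).

\subsection{The design time}

Condition~(\ref{eq:time}) says that $\sqrt B\,e^{-t}\leq\varepsilon$, where $B=N^k(N^2-1)\,k\,k!$. It remains to compare $B$ with our two constants.
\begin{itemize}
\item[1.]\textit{Case $k\geq N$.} Here $N^2+k-1\leq N(k+1)$, and $(k+1)^k<3k^k\leq3\,(k!)^2$. Hence $d\leq N^k(k+1)^k/k!<3N^kk!\leq B$.
\item[2.]\textit{Case $k<N$.} Here $c_k\leq2k^2$. For $k=1$ we have $c_1^2=4<6\leq B$. For $k\geq2$ we have $N^k\geq4k$ and $N^2-1>k^2$, so $c_k^2\leq4k^4<B$.
\end{itemize}
In both cases $\delta_k(t)<\sqrt B\,e^{-t}\leq\varepsilon$. This completes the proof of the theorem.

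\section{Conclusion}

The gap of BGUE follows from the invariance of a link and the two inequalities~(\ref{eq:two}). For $N\geq k+2$, the low-lying degeneracies then come from one test of linear independence and one subtraction. The design time does not require the frame potential. For $k\leq N/2$, equation~(\ref{eq:small k}) shows that $t=\log(4k/\varepsilon)$ already suffices, so the linear time~(\ref{eq:time}) is not necessary in diamond norm. This is compatible with the linear growth found in~\cite{GSS}, which concerns the trace norm of the moment superoperator.

We leave two questions open.
\begin{itemize}
\item[1.]\textit{The range $k\geq N$.} Our induction stops at $k=N$, where $r_N=1$. Does $\delta_k(t)\leq Ck\,e^{-t}$ hold with an absolute constant $C$?
\item[2.]\textit{Sequential queries.} The diamond norm tests $k$ parallel uses of $U_t$. Is there an analogue of~(\ref{eq:jump}) for adaptive uses?
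\end{itemize}

\appendix
\section{Two further consequences}
\label{section:appendix}

\paragraph{Exact two-replica evolution.}
Let $N\geq3$, and let $P$ be the orthogonal projector onto level $1$ of $M_2$. On levels $0$, $1$ and $2$, the map $\mJ_2=\mL_2+\mK_2$ acts as $\mK_2$, $\mK_2-1$ and $0$. So $\mJ_2=\mK_2\Pi_2+(\mK_2-1)P$. Since $\mK_2\geq2-2/N>1$, we obtain
\begin{equation}
P=(\mK_2-1)^{-1}(\mJ_2-\mK_2\Pi_2),\qquad
\mU_2(t)=\Pi_2+e^{-t}P+e^{-t\mK_2}(1-\Pi_2-P).
\end{equation}
In each swap sector $\mK_2$ is the number $2+(s+s')/N$. This formula replaces the exponentiation of an $8\times8$ matrix in~\cite{Tang}.

\paragraph{Optimality of the coefficient $2k$.}
Apply $U$ to one half of each of $k$ maximally entangled pairs, and test each pair for its initial state. Given $U$, the tests succeed independently with probability $q=|\tr U|^2/N^2$. For the Haar ensemble, $\E q=N^{-2}$. For BGUE at fixed $t$, section~\ref{section:infinite} gives $\E q^m=N^{-2m}\tr e^{t\mL_m}\to e^{-mt}$ as $N\to\infty$. The probability that every test fails thus tends to $1$ in the first case and to $(1-e^{-t})^k$ in the second. Hence
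\begin{equation}
\liminf_{N\to\infty}\delta_k(t)\geq2\big[1-(1-e^{-t})^k\big]\geq2ke^{-t}-k(k-1)e^{-2t}.
\end{equation}
No bound $\delta_k(t)\leq c\,e^{-t}$ with $c<2k$ can hold for all $t$ and all large $N$.

\end{document}
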